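# Multivariate density estimation for hidden Markov processes: Almost sure rates, minimax rates and the dimension 2K − 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

The joint density $f$ of $d\ge2$ consecutive observations of a stationary hidden Markov process is estimated uniformly on a cube. Smoothness is assumed of $f$ only, and no rank or separation condition is imposed. For $K\ge2$ hidden states, bounded emission densities, bounded mixing time and $f$ in a sufficiently large ball of $B_{s\infty\infty}$, the minimax rate is shown to be $(\log n/n)^{s/(2s+m)}$ with $m=\min(d,2K-1)$. Here the emissions may depend on the hidden transition. If they depend on the hidden state alone, the same rate holds up to a logarithmic factor. In mean square, linear estimators do not reach this rate when $d>2K-1$. In contrast, one estimator attains the univariate rate almost surely for every fixed process with finite mixing time and $f\in B_{spq}$, $s>d/p$.

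*Keywords:* Probability density estimation; Wavelet method; Hidden Markov processes; Minimax lower bounds; Rates of strong convergence

*AMS classification:* primary 62G07; secondary 62M05

## 1. Introduction

Let $f$ be the density of $d$ consecutive values of a stationary process. Masry (1997) proved that for strongly mixing processes and $f\in B_{s\infty\infty}$, under conditions on the mixing rate and the joint densities, the linear wavelet estimator converges almost surely on compact sets at the uniform rate
$$(\log n/n)^{s/(2s+d)}. \tag{1.1}$$
For $f\in B_{spq}$ the index $s$ is replaced by $s-d/p$. He compared these rates with the minimax bounds of Stone (1982) and Donoho et al. (1996), and concluded that they are best possible and that nonlinear thresholding brings no gain. We ask how far these rates can be improved when the process is hidden Markov.

Previous work on nonparametric hidden Markov models is mainly concerned with the emission densities. De Castro et al. (2016) and Lehéricy (2018) obtained univariate rates in $L_2$, up to logarithms, and Abraham et al. (2022) obtained the univariate rate in the uniform norm. These results assume smooth, linearly independent emission densities and an invertible transition matrix, and their constants depend on the conditioning of the model. Abraham et al. (2023) studied the deterioration of parameter estimation near independence for two states. For independent vectors, Lepski (2013) determined uniform rates under a product structure, and Vandermeulen and Ledent (2021) gave dimension-free $L_1$ rates for mixtures of products of Lipschitz densities. We know of no earlier minimax result for the uniform estimation of $f$ without conditioning assumptions.

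Following Masry, we assume smoothness of $f$ itself. The question then has two answers.

The first concerns the worst case. Suppose that there are $K\ge2$ states, that the emission densities and the mixing time are bounded, and that $f$ ranges over a large ball of $B_{s\infty\infty}$. Then the minimax rate is (1.1) with $d$ replaced by $\min(d,2K-1)$. This is exact when emissions may depend on the hidden transition, and exact up to a logarithmic factor when they depend on the state alone. Thus the exponent in (1.1) can be improved precisely when $d>2K-1$. We also determine the dependence on the bound for the emission densities, again up to a logarithm.

The second answer concerns a fixed process, which is the setting of almost sure rates. If the hidden chain has finite mixing time and $f\in B_{spq}$, $s>d/p$, then the rate for $d=1$ is attainable, and $K$ need not be known. For $d\le 2K-1$, therefore, (1.1) is minimax over a class on each member of which it is beaten almost surely by a power of $n$. Heinrich and Kahn (2018) found a gap of this kind for the mixing distribution of a finite parametric mixture.

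The number $2K-1$ comes from identifiability theory. A process with $K$ hidden states is determined, among such processes, by the law of $2K-1$ consecutive values (see Gilbert, 1959; Paz, 1971; and Vandermeulen and Scott, 2019, for grouped samples). Our upper bound rests on a Lipschitz version of this fact whose constant involves no condition number. A scalar counterpart, for the moments of distributions with $K$ atoms, is due to Wu and Yang (2020). Our proof applies a triangularization device of Bochi (2003) to a Gramian matrix. One of our lower bounds uses moment matching, as in the papers on mixtures. The almost sure result adapts the spectral reconstruction idea of Hsu et al. (2012).

Section 2 collects the definitions and the known facts that we use. Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2. Wavelets, Besov spaces and hidden Markov processes

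Fix $d\ge2$, $s>0$ and an integer $r>s$. Let $D=[0,1]^d$, and write $\|\cdot\|_D$ for the supremum norm on $D$. An affine change of the data covers any other compact set in the upper bounds. Put $\varepsilon_n=\log n/n$, where $n\ge\max(d,3)$.

With $\omega_r$ the modulus of smoothness of order $r$, the space $B_{spq}$, $1\le p,q\le\infty$, has norm
$$\|F\|_{L_p}+\big\|\big(2^{is}\omega_r(F,2^{-i})_p\big)_{i\ge0}\big\|_{\ell_q}.$$
We denote the norm of $B_{s\infty\infty}$ by $\|\cdot\|_s$. On $\mathbb R^j$ one has $B_{spq}\subset B_{s-j/p,\infty,\infty}$ for $s>j/p$ (Triebel, 1983), and we use continuous versions. If $h\le1$, $|F|\le a$, and the derivatives of $F$ of order $r$ are bounded by $ah^{-r}$, the definition gives
$$\|F\|_s\le Cah^{-s}. \tag{2.1}$$

Let $\phi$ be a compactly supported, $r$-regular, orthonormal scale function on $\mathbb R$. For $h=2^{-l}\le 1$ and $k\in\mathbb Z^j$ set $\phi_{h,k}(x)=\prod_{i=1}^j\phi(x_i/h-k_i)$. The wavelet projection and its error satisfy (Meyer, 1992; Masry, 1997, Lemma 2)
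$$P_hF=\sum_k\Big(h^{-j}\int F\phi_{h,k}\Big)\phi_{h,k},\qquad \|F-P_hF\|_\infty\le Ch^s\|F\|_s. \tag{2.2}$$

**Definition.** Let $\{Z_t\}$ be a stationary Markov chain on a finite set, with transition matrix $Q$ and marginal law $\pi$. The real process $\{X_t\}$ is *hidden Markov* if, given the chain, the $X_t$ are independent with densities $g_{Z_tZ_{t+1}}$. It is of *state type* if the emission density $g_{ab}$ depends on $a$ only.

Put $A(x)=(Q_{ab}g_{ab}(x))_{a,b}$, and let $\mathbf 1$ be the vector of ones. The density of $(X_1,\dots,X_j)$ is
$$f_j(x_1,\dots,x_j)=\pi^{\mathsf T}A(x_1)\cdots A(x_j)\mathbf 1. \tag{2.3}$$
We estimate $f=f_d$ from the vectors $\mathbf X_t=(X_{t+1},\dots,X_{t+d})$, $t=1,\dots,n$.

The mixing time of a Markov chain is the least $\tau\ge1$ such that, from every initial state, the law after $\tau$ steps is within $1/4$ of the stationary law in total variation. It is finite for an irreducible aperiodic finite chain. We use the following inequality of Paulin (2015). Let $S$ be the sum of $n$ consecutive values of a function of a stationary chain on a Polish space with mixing time $\tau$. If the function is bounded by $b$ and has variance at most $V$, then for an absolute constant $c>0$,
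$$P[|S-ES|\ge y]\le2\exp\Big(-\frac{cy^2}{\tau\{(n+\tau)V+by\}}\Big).$$
If the hidden chain has mixing time $\tau$, then $(\mathbf X_t,Z_{t+1},\dots,Z_{t+d+1})$ is a Markov chain with mixing time at most $\tau+d$. Hence, if $|H|\le b$ and $\operatorname{var}H(\mathbf X_0)\le V$,
$$P\Big[\Big|\frac1n\sum_{t=1}^nH(\mathbf X_t)-EH(\mathbf X_0)\Big|>C\big(\sqrt{V\varepsilon_n}+b\varepsilon_n\big)\Big]\le n^{-4}, \tag{2.4}$$
where $C$ depends only on $\tau$ and $d$.

## 3. Multivariate density estimation

We first compare long windows with short ones. The Frobenius norm is denoted by $\|\cdot\|_F$.

**Lemma 1.** *Let $\mu$ be a $\sigma$-finite measure, and let $A$ be a measurable function with values in the real $N\times N$ matrices such that $\int\|A\|_F^2\,d\mu\le(2N)^{-2}$. For $\xi,\zeta\in\mathbb R^N$ put $u_0=\xi^{\mathsf T}\zeta$ and $u_j=\xi^{\mathsf T}A(x_1)\cdots A(x_j)\zeta$. Then*
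$$\sum_{j\ge N}\|u_j\|^2_{L_2(\mu^j)}\le\sum_{j=0}^{N-1}\|u_j\|^2_{L_2(\mu^j)}.$$

**Theorem 1.** *Let $\{f_j\}$ and $\{f'_j\}$ have the form (2.3), with $K$ and $K'$ states. The probability vectors and stochastic matrices are arbitrary, and the $g_{ab}$, $g'_{ab}$ may be any real measurable functions on a space $\mathcal X$. Let $N=K+K'\le d$.*

*(a) If $\mu$ is $\sigma$-finite and all these functions have squared $L_2(\mu)$ norm at most $\Lambda$, then*
$$\|f_d-f'_d\|^2_{L_2(\mu^d)}\le\sum_{j=1}^{N-1}(4N^3\Lambda)^{d-j}\|f_j-f'_j\|^2_{L_2(\mu^j)}.$$

*(b) If they are all bounded in absolute value by $M$, then*
$$\sup_{\mathcal X^d}|f_d-f'_d|\le d^{d/2}\sum_{j=1}^{N-1}(2N^{3/2}M)^{d-j}\sup_{\mathcal X^j}|f_j-f'_j|.$$

Now fix $K\ge2$, $L\ge1$ and $M\ge1$.

**Condition 1.** The process is hidden Markov with at most $K$ states, and

(i) every emission density is bounded by $M$;

(ii) the mixing time of the hidden chain is at most $L$;

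(iii) $\|f\|_s\le L$, and $f_j\le L$ for $j<d$.

Denote this class by $\mathcal H(K,M)$, and its state type subclass by $\mathcal H_0(K,M)$. The members are geometrically strongly mixing, and any $j$ of their values have a joint density bounded by $M^j$. They thus satisfy the hypotheses under which Masry obtained (1.1). Unless stated otherwise, $c$ and $C$ are positive constants that may depend on $d,K,s,r,L,\phi$, but not on $n$ or $M$.

Set $m=\min(d,2K-1)$. For $0<\varepsilon<1$ define
$$M(\varepsilon)=\min\{M,\varepsilon^{-1/(4s+2d)}\},\qquad h(\varepsilon)=\big(M(\varepsilon)^{2(d-m)}\varepsilon\big)^{1/(2s+m)},$$
$$\delta(\varepsilon)=h(\varepsilon)^s=\min\Big\{\big(M^{2(d-m)}\varepsilon\big)^{s/(2s+m)},\ \varepsilon^{s/(2s+d)}\Big\}. \tag{3.1}$$
Note that
$$\varepsilon^{1/(2s+m)}\le h(\varepsilon)\le\varepsilon^{1/(2s+d)},\qquad M(\varepsilon)^2h(\varepsilon)\le1. \tag{3.2}$$

Choose $h=2^{-l}$ in $(h(\varepsilon_n)/2,h(\varepsilon_n)]$. Let $\mathcal X$ be the set of the $O(1/h)$ integers $k$ for which $\phi(\cdot/h-k)$ does not vanish identically on $[0,1]$. For $j\le d$ and $k\in\mathcal X^j$ put
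$$\hat\theta_j(k)=\frac1{nh^j}\sum_{t=1}^n\phi_{h,k}(X_{t+1},\dots,X_{t+j}),\qquad\theta_j(k)=E\hat\theta_j(k).$$

If $m=d$ or $M(\varepsilon_n)<M$, we use the linear estimator $\hat f_n=\sum_{k\in\mathcal X^d}\hat\theta_d(k)\phi_{h,k}$.

Otherwise, consider all arrays $\{\theta'_j\}$ of the form (2.3) on the alphabet $\mathcal X$, with $K$ states, any probability vector, any stochastic matrix, and real numbers $|g'_{ab}(k)|\le M\|\phi\|_{L_1}$. Choose the parameters to minimize
$$\max_{1\le j\le m}\ \max_{k\in\mathcal X^j}\ h^{j/2}|\theta'_j(k)-\hat\theta_j(k)|. \tag{3.3}$$
The parameter set is compact and the criterion is continuous, so the lexicographically first minimizer exists and is measurable. With $\{\theta^*_j\}$ the resulting array, put
$$\hat f_n=\sum_{k\in\mathcal X^d}\theta^*_d(k)\phi_{h,k}. \tag{3.4}$$
This estimator uses empirical coefficients of dimension at most $2K-1$ only.

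**Theorem 2.** *For every $M\ge1$,*
$$\sup_{\mathcal H(K,M)}P\big[\|\hat f_n-f\|_D>C\delta(\varepsilon_n)\big]\le Cn^{-3}.$$

Call $a_n$ a *lower rate* for a class if, for some $c>0$ and $n_0$,
$$\inf_{\tilde f_n}\ \sup\ P\big[\|\tilde f_n-f\|_D\ge ca_n\big]\ge\tfrac14,\qquad n\ge n_0.$$
The infimum is over all estimators and the supremum is over the class.

**Theorem 3.** *There is a constant $L_0=L_0(d,s,r)$ such that the following hold for $L\ge L_0$.*

*(a) The sequence $\varepsilon_n^{s/(2s+m)}$ is a lower rate for $\mathcal H(K,1)$. This remains true if the hidden chain is known to be i.i.d. and uniform.*

*(b) The sequence $\delta(1/n)$ is a lower rate for $\mathcal H_0(K,M)$, with $c$ and $n_0$ independent of $M\ge1$.*

*(c) Let $m'=\min(d,2K-2)$. For some $c_K>0$, the sequence $n^{-s/(2s+m')}$ is a lower rate for those members of $\mathcal H_0(K,1)$ whose transition probabilities are all at least $c_K$.*

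Theorems 2 and 3 together give the main result.

**Corollary 1.** *For fixed $K\ge2$, $M\ge1$ and $L\ge L_0$, the minimax rate in $\|\cdot\|_D$ over $\mathcal H(K,M)$ is*
$$\Big(\frac{\log n}{n}\Big)^{s/(2s+\min(d,\,2K-1))}.$$
*The minimax rate over $\mathcal H_0(K,M)$ is the same up to a logarithmic factor.*

**Remark 1.** The bound on the emission densities cannot be dropped. By Theorem 3(b), once $M\ge n^{1/(4s+2d)}$, two states already force the exponent in (1.1) for every $d$. Formula (3.1) describes the whole transition, up to a logarithmic factor.

**Remark 2.** The effective dimension $2K-1$ is not caused by slow mixing, since the processes in Theorem 3(a) are 1-dependent. By part (c), excluding rare states and rare transitions from the state type class lowers it by at most one. What the constructions exploit is that the emission densities may be much rougher than $f$.

The improvement over (1.1) requires a nonlinear estimator.

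**Theorem 4.** *Let $L\ge L_0$. For all large $n$, every estimator of the form $\tilde f_n(x)=n^{-1}\sum_{t=1}^nH_n(x,\mathbf X_t)$, with $H_n(x,\cdot)$ nonrandom and bounded, satisfies*
$$\sup_{\mathcal H_0(2,1)}\ \sup_{x\in D}\ E|\tilde f_n(x)-f(x)|^2\ge cn^{-2s/(2s+d)}.$$

For fixed $M$ the estimator (3.4) is bounded, so Theorem 2 also bounds its mean square uniform risk. When $d>2K-1$, it therefore improves on every linear estimator by a power of $n$.

We turn to a fixed process.

**Theorem 5.** *Let $1\le p,q\le\infty$, $s>d/p$ and $\sigma=s-1/p$. There is an estimator $\check f_n$, depending only on $d$, $\sigma$ and $\phi$, such that*
$$\|\check f_n-f\|_D=O\Big(\Big(\frac{\log n}{n}\Big)^{\sigma/(2\sigma+1)}\Big)\quad\text{almost surely}$$
*for every hidden Markov process with finitely many states, finite mixing time and $f\in B_{spq}$.*

**Remark 3.** For $p=q=\infty$, Theorem 5 applies to each member of $\mathcal H(K,M)$. Its constant, and the time from which the bound holds, depend on the process, as they must by Theorem 3. Thus a minimax lower bound does not by itself show that an almost sure rate is best possible. We make no such claim against (1.1) for general mixing processes.

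**Remark 4.** Three points are not settled here: the logarithmic factor for the state type class, the exact exponent under the restriction in Theorem 3(c) when $d\ge2K-1$, and the minimax rate for $p<\infty$. In the last case, embedding gives Theorem 2 with $s-d/p$ in place of $s$. For fixed $M$ and $d>2K-1$ this improves on Masry's rate uniformly over the class.

## 4. Derivations

**Proof of Lemma 1.** Inequalities between symmetric matrices refer to the positive semidefinite order. Define $\Phi(S)=\int ASA^{\mathsf T}d\mu$, so that
$$\|u_j\|_{L_2(\mu^j)}^2=\xi^{\mathsf T}\Phi^j(\zeta\zeta^{\mathsf T})\xi.$$
Put $\eta=1/(2N)$. For $S\ge0$ we have $\operatorname{tr}\Phi(S)\le\eta^2\operatorname{tr}S$. Take $S=\zeta\zeta^{\mathsf T}+tI$ with $t>0$. Then $G=\sum_{j\ge0}\Phi^j(S)$ converges, is positive definite, and satisfies
$$\Phi(G)\le G,\qquad G=\sum_{j<N}\Phi^j(S)+\Phi^N(G). \tag{4.1}$$

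An orthogonal change of basis preserves the hypothesis. We may thus assume that $G=\operatorname{diag}(\lambda_1^2,\dots,\lambda_N^2)$ with $0<\lambda_1\le\dots\le\lambda_N$. Put $B=G^{-1/2}AG^{1/2}$ and write $B=U+V$, where $U$ is the strictly upper triangular part. Since $B_{ij}=A_{ij}\lambda_j/\lambda_i$, we have $|V_{ij}|\le|A_{ij}|$.

For a matrix function $Y$ on a measure space, let $[Y]=\|\int YY^{\mathsf T}\|^{1/2}$, with the operator norm. This is a seminorm, being the supremum of $\|Y^{\mathsf T}w\|_{L_2}$ over unit vectors $w$. On a product space, integrating first in $y$ gives $[Y(x)Y'(y)]\le[Y][Y']$. By (4.1), $[B]\le1$. Also $[V]\le\eta$, and hence $[U]\le1+\eta$.

A product of $N$ strictly upper triangular matrices is zero. Telescoping therefore gives
$$B(x_1)\cdots B(x_N)=\sum_{i=1}^NU(x_1)\cdots U(x_{i-1})V(x_i)B(x_{i+1})\cdots B(x_N).$$
The seminorm of this product is at most
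$$\sum_{i=1}^N(1+\eta)^{i-1}\eta=(1+\eta)^N-1\le e^{1/2}-1<2^{-1/2}.$$
Its square equals $\|G^{-1/2}\Phi^N(G)G^{-1/2}\|$. Thus $\Phi^N(G)\le G/2$, and (4.1) yields $G\le2\sum_{j<N}\Phi^j(S)$. Evaluate both quadratic forms at $\xi$ and let $t\to0$. □

**Proof of Theorem 1.** Use the block diagonal matrix $A\oplus A'$, with $\xi=(\pi,-\pi')$ and $\zeta=(\mathbf 1,\mathbf 1)$. Then $u_0=0$ and $u_j=f_j-f'_j$. Since $\sum_bQ_{ab}^2\le1$,
$$\int\|A\oplus A'\|_F^2\,d\mu\le N\Lambda.$$
Lemma 1 for the measure $\mu/(4N^3\Lambda)$ gives (a).

For (b), fix $(x_1,\dots,x_d)$ and let $\mu$ be counting measure on $\{x_1,\dots,x_d\}$. Apply (a) with $\Lambda=dM^2$, and use $\|u_j\|^2_{L_2(\mu^j)}\le d^j\sup|u_j|^2$. □

**Proof of Theorem 2.** The summands $h^{-j}\phi_{h,k}$ are bounded by $Ch^{-j}$. By Condition 1(iii) their variances are at most $Lh^{-j}$. Let $j\le d$ in the linear case and $j\le m$ in the other. In both cases $h^j\ge c\varepsilon_n$, so there are $O(n)$ coefficients. By (2.4), outside an event of probability $Cn^{-3}$,
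$$|\hat\theta_j(k)-\theta_j(k)|\le C(\varepsilon_n/h^j)^{1/2}\quad\text{for all these }j,k. \tag{4.2}$$
In the linear case $h\asymp\varepsilon_n^{1/(2s+d)}$, so the coefficients of $\hat f_n$ have errors at most $Ch^s$.

In the other case, (2.3) shows that $\{\theta_j\}$ is itself a competitor in (3.3). Its emission numbers are $h^{-1}\int\phi(x/h-k)g_{ab}(x)\,dx$, and unused states can be added if there are fewer than $K$. The minimizing property and (4.2) give
$$|\theta_j^*(k)-\theta_j(k)|\le C(\varepsilon_n/h^j)^{1/2},\qquad j\le m=2K-1.$$
By Theorem 1(b) and $M^2h\le1$,
$$\max_k|\theta^*_d(k)-\theta_d(k)|\le C\sum_{j=1}^mM^{d-j}(\varepsilon_n/h^j)^{1/2}\le CM^{d-m}(\varepsilon_n/h^m)^{1/2}\le Ch^s.$$

Since $\sum_k|\phi_{h,k}|\le C$, in both cases $\|\hat f_n-P_hf\|_D\le Ch^s$. The bias is at most $Ch^s$ by (2.2). □

**Preliminaries for the lower bounds.** Fix a compactly supported $C^\infty$ density $v\le1/2$ with $v=1/2$ on $[0,1]$, and take $L_0=2+\|v^{\otimes d}\|_s$. Fix $\rho=1/100$.

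Given a stationary model $(\pi,\bar A)$ with transition matrix $\bar Q$ and densities $\bar f_j$, define its *restarted version* by
$$A(x)=\bar A(x)\{(1-\rho)\mathbf 1\pi^{\mathsf T}+\rho I\}. \tag{4.3}$$
The new transition matrix is $(1-\rho)\mathbf 1\pi^{\mathsf T}+\rho\bar Q$, which has stationary law $\pi$ and mixing time 1. The new emission densities are mixtures of the old ones, and state type is preserved.

Expanding (2.3) describes the restarted process as follows. Each gap between consecutive times is cut independently with probability $1-\rho$. Given the cuts, the blocks are independent, and a block of length $j$ has density $\bar f_j$.

Let $P$ and $P'$ be the laws of the sample under two restarted models. The sample contains at most $2n$ values, so the expected number of blocks of length $j$ is at most $2n\rho^{j-1}$. The Kullback–Leibler divergence is jointly convex, additive over products, and bounded by the chi-square divergence. Hence
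$$\operatorname{KL}(P,P')\le2n\sum_{j\ge1}\rho^{j-1}\int\frac{(\bar f_j-\bar f'_j)^2}{\bar f'_j}. \tag{4.4}$$

We use two standard testing bounds (Tsybakov, 2009, Chapter 2). If $\operatorname{KL}(P,P')\le1/8$, every test between $P$ and $P'$ has maximal error probability at least $3/8$. If $\operatorname{KL}(P_t,P')\le\kappa$ for $t=1,\dots,T$, every test among the $P_t$ has maximal error probability at least $1-(\kappa+\log2)/\log T$. When the corresponding densities are $2a$ apart in $\|\cdot\|_D$, the same bounds hold for the probability of an estimation error of at least $a$.

Below, $\gamma>0$ is a small constant and $n$ is large.

**Proof of Theorem 3(b).** Put $h=h(1/n)$, $M_*=M(1/n)$ and $\eta=\gamma h^sM_*^{-d}$. Let $b\le2$ be a $C^\infty$ density supported in $(0,1)$ with $b(1/2)\ge1$. Set
$$\psi(x)=\tfrac14M_*\{b(x/h)-hv(x)\}.$$
By (3.2), $v+z\psi$ is a density bounded by $M$ for each $z\in[0,1]$. Moreover,
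$$\int\psi=0,\qquad\psi(h/2)\ge M_*/8,\qquad\beta:=\int\psi^2/v\le M_*^2h\le1.$$

Take the nodes $z_0=0$, $z_1=\eta$ and $z_i=i/m$ for $2\le i\le m$. Put $w_i=\prod_{i'\ne i}|z_i-z_{i'}|^{-1}$. Then $w_0$ and $w_1$ are of order $1/\eta$, and the other $w_i$ are bounded. The divided difference
$$\Delta_j=\sum_{i=0}^m(-1)^{m-i}w_iz_i^j$$
vanishes for $j<m$. For $j\ge m$ it is the sum of all monomials of degree $j-m$ in the nodes, so that $\Delta_j\ge1$.

As $\Delta_0=0$, the even and the odd weights have a common sum $W\asymp1/\eta$. Let $\nu_0$ and $\nu_1$ put mass $w_i/W$ on the even and the odd nodes, respectively. Each has at most $K$ atoms, and $\nu_0\{0\}\ge1/2$. Their moments $\mu_{0j}$ and $\mu_{1j}$ satisfy
$$0\le\mu_{0j},\mu_{1j}\le C\eta,\qquad(-1)^m(\mu_{0j}-\mu_{1j})=\Delta_j/W\qquad(j\ge1). \tag{4.5}$$

For $e=0,1$, let the states be the atoms of $\nu_e$, with $\pi=\nu_e$, $\bar Q=I$, and emission density $v+z\psi$ in state $z$. Restart this model. Let $\Psi_S$ be the tensor product with factor $\psi$ in the positions $S$ and $v$ elsewhere. The block densities and the $d$-variate density of the restarted process are
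$$\bar f^{(e)}_j=\sum_{S\subset\{1,\dots,j\}}\mu_{e,|S|}\Psi_S,\qquad f^{(e)}=\sum_{S\subset\{1,\dots,d\}}c_{e,S}\Psi_S,\qquad c_{e,S}=E_e\prod_{i\in S}Z_i.$$
For $S\ne\emptyset$ we have $0\le c_{e,S}\le C\eta$. By (2.1),
$$\|f^{(e)}-v^{\otimes d}\|_s\le C\eta M_*^dh^{-s}=C\gamma.$$
The same expansion bounds the lower dimensional densities by $1+C\gamma$. Thus both processes belong to $\mathcal H_0(K,M)$ for small $\gamma$.

Each $c_{e,S}$ is an average, over the cuts, of products of moments of $\nu_e$. By (4.5), all the differences $(-1)^m(c_{0,S}-c_{1,S})$ are nonnegative. For $S=\{1,\dots,d\}$, the event of no cut contributes at least $\rho^{d-1}/W$. Every $\Psi_S$ is positive at $(h/2,\dots,h/2)$. Consequently
$$\|f^{(0)}-f^{(1)}\|_D\ge\rho^{d-1}W^{-1}(M_*/8)^d\ge c\gamma h^s.$$

Finally, $\bar f_j^{(0)}\ge v^{\otimes j}/2$, and the $\Psi_S$ are orthogonal with respect to the weight $1/v^{\otimes j}$. Hence
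$$\int\frac{(\bar f^{(1)}_j-\bar f^{(0)}_j)^2}{\bar f^{(0)}_j}\le2\sum_{i=m}^j\binom ji(C\eta)^2\beta^i\le C2^j\eta^2\beta^m.$$
By (4.4), the divergence is at most $Cn\gamma^2h^{2s+m}M_*^{-2(d-m)}=C\gamma^2$. For small $\gamma$ the two-point bound applies. □

**Proof of Theorem 3(a) and (c).** Fix a nonzero $C^\infty$ function $\chi$ supported in $(0,1)$, with $\int\chi=0$ and $|\chi|\le1/(12K)$. Put
$$\chi_t(x)=\chi(x/h-t),\qquad0\le t\le T=\lfloor1/h\rfloor-1,\qquad\eta=\gamma h^s.$$
Then $\int\chi_t^2/v\le h$. In (a) take $m_*=m$ and $h=\varepsilon_n^{1/(2s+m)}$. In (c) take $m_*=m'$ and $h=n^{-1/(2s+m')}$.

Index coordinates by $0,\dots,K-1$. Let $\mathbf e_0$ be the first unit vector and $E_{ab}$ the matrix units. Our models will have the form $\bar A=R^{-1}\mathcal AR$, where $R\mathbf 1=\mathbf e_0$ and $\mathbf e_0^{\mathsf T}R=\pi^{\mathsf T}$. Thus
$$\bar f_j=\mathbf e_0^{\mathsf T}\mathcal A(x_1)\cdots\mathcal A(x_j)\mathbf e_0.$$
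We regard $\mathcal A$ as a directed multigraph. Each edge has a weight in $[0,1]$ and a label, which is $v$ or some $\chi_t$. Then $\bar f_j$ is a sum over the walks of length $j$ from $0$ to $0$. Each such closed walk contributes the product of its weights times the tensor product of its labels. Restarting multiplies $\mathcal A$ on the right by $\operatorname{diag}(1,\rho,\dots,\rho)$.

We construct a reference model and alternatives with the following properties.

(W1) All emission densities lie between $v/2$ and $3v/2$, and each vertex has at most five outgoing edges.

(W2) The walk that stays at $0$ contributes $v^{\otimes j}$. Every other closed walk has weight at most $\eta$.

(W3) Each alternative adds one edge to the reference graph. Every closed walk through that edge has at least $m_*$ labels other than $v$. One such walk has length $m_*$ and weight at least $c\eta$.

*Construction for (a).* Let $O$ be an orthogonal matrix with first column $K^{-1/2}\mathbf 1$, and let $R=K^{-1/2}O^{\mathsf T}$. Then $\pi$ is uniform. Let $J$ be the adjacency matrix of the path $0,1,\dots,K-1$, with the entry $J_{01}$ replaced by $\eta$. Put $a=\min(m-1,K-1)\ge1$ and $b=m-1-a\le K-1$. The reference and the alternatives are
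$$\mathcal A=vE_{00}+\chi_0J,\qquad\mathcal A_t=\mathcal A+\chi_tE_{ab}\quad(1\le t\le T).$$
Each entry of $\bar A$ differs from $v/K$ by a function of integral zero that is supported in $[0,1]$ and bounded by $1/(4K)$. So the hidden chain is i.i.d. and uniform, before and after restarting, and (W1) holds.

The only edge from $0$ to another vertex has weight $\eta$, which gives (W2). A closed walk needs at least $a$ edges labelled $\chi_0$ before its first use of the extra edge, and at least $b$ after its last use. The walk $0\to1\to\cdots\to a\to b\to\cdots\to0$ has length $m$ and weight $\eta$. This gives (W3).

*Construction for (c).* If $m'\le K$, put $(a,b)=(m'-1,0)$. Otherwise put $(a,b)=(K-1,m'-K+1)$, so that $2\le b\le K-1$. Let $J^*$ be the unmodified adjacency matrix of the path, and set
$$J^{(0)}=J^*+\kappa E_{20},\qquad J^{(1)}=J^{(0)}+\kappa E_{ab},$$
where the term $\kappa E_{20}$ in $J^{(0)}$ is omitted if $K=2$.

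The symmetric matrix $J^*$ has simple eigenvalues in $(-2,2)$, and its eigenvectors have nonzero coordinate $0$. Fix $\kappa>0$ small. By continuity, each $J=J^{(e)}$ has simple real eigenvalues $z_i\in(-2,2)$, and its spectral projections $\Pi_i$ satisfy $\pi_i:=\mathbf e_0^{\mathsf T}\Pi_i\mathbf e_0>0$. The matrix $R$ with columns $\Pi_i\mathbf e_0$ is invertible, and
$$R\mathbf 1=\mathbf e_0,\qquad\mathbf e_0^{\mathsf T}R=\pi^{\mathsf T},\qquad R^{-1}JR=\operatorname{diag}(z_i).$$

Put $\Gamma=\operatorname{diag}(1,\eta,\kappa',\dots,\kappa')$ and $\bar Q=R^{-1}\Gamma R$. Then $\bar Q\mathbf 1=\mathbf 1$, $\pi^{\mathsf T}\bar Q=\pi^{\mathsf T}$, and $\bar Q=\mathbf 1\pi^{\mathsf T}+O(\kappa'+\eta)$. For a small fixed $\kappa'>0$ it is thus a stochastic matrix. Let state $i$ emit with density $v+z_i\chi_0$. This state type model has
$$\mathcal A=(vI+\chi_0J^{(e)})\Gamma.$$
After restarting, its transition probabilities are at least $(1-\rho)\min_i\pi_i\ge c_K$.

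The reference is $e=0$ and the single alternative is $e=1$. Property (W1) is immediate. A walk can leave $0$ only for vertex $1$, and each arrival there costs a factor $\eta$. This gives (W2). Reaching $a$ requires at least $a$ edges labelled $\chi_0$. Returning from $b\ge2$ without the extra edge requires at least $b-1$. The walk that climbs to $a$, takes the extra edge and, if $b\ge2$, returns by $b\to\cdots\to2\to0$ has length $m'$ and visits vertex $1$ once. This gives (W3).

*Conclusion.* Restart all the models. By (W1), (W2) and (2.1), the emission densities are bounded by 1 and $\|f-v^{\otimes d}\|_s\le C\gamma$. So the models lie in the stated classes for small $\gamma$.

The difference between the block densities of an alternative and of the reference is a sum over at most $5^j$ walks. By (W2) and (W3), each term has norm at most $\eta h^{m_*/2}$ in $L_2(1/v^{\otimes j})$. By (W1), the reference block density is at least $2^{-j}v^{\otimes j}$. Hence (4.4) gives
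$$\operatorname{KL}\le2n\eta^2h^{m_*}\sum_{j\ge1}\rho^{j-1}50^j\le C\gamma^2nh^{2s+m_*}. \tag{4.6}$$

The functions $v,\chi_0,\dots,\chi_T$ are orthogonal on $[0,1]$. For each of them, the ratio of the squared $L_2[0,1]$ norm to the $L_1[0,1]$ norm is a positive constant independent of $h$. Integration against one tensor product therefore shows that any linear combination of their $d$-fold tensor products has $\|\cdot\|_D$ norm at least $c$ times the modulus of each coefficient.

Extend the last walk in (W3) by $d-m_*$ loops at $0$. All weights are nonnegative, so the corresponding coefficient in the difference between alternative and reference is at least $c\eta$. In (a), this tensor product contains $\chi_t$ and occurs in no other alternative. Thus the densities to be tested are at least $c\gamma h^s$ apart.

In (c), the bound (4.6) is $C\gamma^2$, and the two-point bound applies. In (a), it is $C\gamma^2\log n$ while $\log T\ge c\log n$, and the multiple testing bound applies. □

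**Proof of Theorem 4.** Take $h=n^{-1/(2s+d)}$, $\eta=\gamma h^s$, and $\chi_0$ as above. Restart the two-state model with $\pi=(1-\eta,\eta)$, $\bar Q=I$ and emission densities $v$ and $v+z\chi_0$, where $0\le z\le1$. As in the proof of Theorem 3(b), it belongs to $\mathcal H_0(2,1)$. Its density $f^{[z]}$ is a polynomial in $z$ of degree $d$, with leading coefficient $a\chi_0^{\otimes d}$ for some $a\ge\rho^{d-1}\eta$.

Choose $x^0\in D$ maximizing $|\chi_0^{\otimes d}|$, and put $H=H_n(x^0,\cdot)$. Let $\mathcal R^2$ be the risk in the statement. Then
$$\Big|\int Hf^{[z]}-f^{[z]}(x^0)\Big|\le\mathcal R\qquad(0\le z\le1).$$
Taking the $d$th difference at $z=0,1/d,\dots,1$ gives
$$\Big|\int H\chi_0^{\otimes d}-\chi_0^{\otimes d}(x^0)\Big|\le C\mathcal R/\eta.$$
So either $\mathcal R\ge c\eta$, which proves the claim, or $|\int H\chi_0^{\otimes d}|\ge c$.

In the second case take $z=0$, so that the observations are i.i.d. with density $v$. Put $Y=\sum_{t=1}^n(\chi_0/v)^{\otimes d}(\mathbf X_t)$. Of two different windows, each contains an observation absent from the other. Since $\int\chi_0=0$, all cross terms vanish, and
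$$EY=0,\qquad EY^2\le nh^d,\qquad E[\tilde f_n(x^0)Y]=\int H\chi_0^{\otimes d}.$$
The Cauchy–Schwarz inequality yields $\mathcal R^2\ge\operatorname{var}\tilde f_n(x^0)\ge c/(nh^d)=ch^{2s}$. □

**Proof of Theorem 5.** Constants in this proof may depend on the process.

*A representation of $f$.* For a dyadic cube $B\subset[0,1]^{d-1}$, let $F_{i,B}(x_i)$ be the integral of $f$ over the other coordinates, restricted to $B$. Hölder's inequality, applied to the differences in the $i$th variable, gives
$$F_{i,B}\in B_{spq}(\mathbb R)\subset B_{\sigma\infty\infty}(\mathbb R). \tag{4.7}$$
Let $\mathcal E_i\subset C[0,1]$ be the span of all the $F_{i,B}$. By (2.3), each element agrees almost everywhere with a combination of the $g_{ab}$, so $\mathcal E_i$ is finite dimensional. Letting $B$ shrink to a point shows that every section of $f|_D$ in the $i$th variable lies in $\mathcal E_i$.

Partition $[0,1]$ into $2^l$ equal intervals $I_a$, and put
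$$T(a_1,\dots,a_d)=P[\mathbf X_0\in I_{a_1}\times\dots\times I_{a_d}].$$
Let $T_i$ be this array written as a matrix, with row index $a_i$ and the remaining indices as column index. Let $F_i$ be the row vector of the corresponding functions $F_{i,B}$, and put $Sg=(\int_{I_a}g)_a$.

The columns of $T_i$ are the vectors $SF_{i,B}$. Thus $\operatorname{rank}T_i\le\dim\mathcal E_i$, with equality exactly when the entries of $F_i$ span $\mathcal E_i$ and $S$ is injective on $\mathcal E_i$. As $l$ grows, these spans increase to $\mathcal E_i$ and the kernels decrease to zero. So there is a least level $l_*$ at which equality holds for every $i$.

Work at level $l_*$, and let $T_i^+$ be the Moore–Penrose inverse. Every $g\in\mathcal E_i$ equals $F_iT_i^+Sg$, because both functions lie in $\mathcal E_i$ and have the same image under $S$. Applying this in each variable gives
$$f(x)=\sum_{a_1,\dots,a_d}T(a_1,\dots,a_d)\prod_{i=1}^d\big(F_i(x_i)T_i^+\big)_{a_i},\qquad x\in D. \tag{4.8}$$

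*Choice of the level.* For each $l$ with $2^l\le\log n$, let $\hat T$ be the array of empirical frequencies. Obtain $\check T_i$ from $\hat T_i$ by setting the singular values below $n^{-1/4}$ to zero. Let $\hat l$ be the least of these levels that maximizes $\sum_i\operatorname{rank}\check T_i$.

By (2.4) and the Borel–Cantelli lemma, almost surely all entries of $\hat T-T$ are $O(\sqrt{\varepsilon_n})$, uniformly over these levels. Hence $\|\hat T_i-T_i\|=o(n^{-1/4})$ uniformly. Singular values move by at most the operator norm of the perturbation. Therefore, for large $n$, $\operatorname{rank}\check T_i\le\operatorname{rank}T_i$ at all these levels, with equality at $l_*$. It follows that $\hat l=l_*$ eventually.

At that level $\check T_i$ is a best approximation of $\hat T_i$ with the rank of $T_i$, so $\|\check T_i-T_i\|\le2\|\hat T_i-T_i\|$. The Moore–Penrose inverse is locally Lipschitz on matrices of fixed rank. Thus
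$$\check T_i^+-T_i^+=O(\sqrt{\varepsilon_n})\quad\text{almost surely}. \tag{4.9}$$

*The estimator.* Take a dyadic $h\asymp\varepsilon_n^{1/(2\sigma+1)}$. Let $\mathbf X_t^{(i)}$ be $\mathbf X_t$ without its $i$th coordinate, and put
$$\hat F_{i,B}(x)=\sum_k\Big\{\frac1{nh}\sum_{t=1}^n\phi(X_{t+i}/h-k)\,I\{\mathbf X_t^{(i)}\in B\}\Big\}\phi(x/h-k).$$
Its mean is $P_hF_{i,B}$. The variables being averaged have bound and variance $O(1/h)$. By (2.2), (2.4), (4.7) and the Borel–Cantelli lemma, for the finitely many cubes of level $l_*$,
$$\sup_{[0,1]}|\hat F_{i,B}-F_{i,B}|=O\big(h^\sigma+\sqrt{\varepsilon_n/h}\big)=O\big(\varepsilon_n^{\sigma/(2\sigma+1)}\big)\quad\text{almost surely}. \tag{4.10}$$

Define $\check f_n$ by (4.8) at level $\hat l$, with $T$, $F_i$ and $T_i^+$ replaced by $\hat T$, $\hat F_i$ and $\check T_i^+$. For large $n$ this is a fixed polynomial in finitely many bounded quantities. The theorem follows from (4.9), (4.10) and the bound on $\hat T-T$. □
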